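# On Truthful Trades between Network Packets: Nearly Optimal Scheduling without Subsidies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trades of positions in a router queue when each packet is a separate player with a private, linear cost of delay and no deadline. It is known that truthful, voluntary and unsubsidized trade cannot turn the FIFO order into the optimal one. We show that it can come very close, without any information on the distribution of the costs.

For a standing queue of equal packets we give a randomized mechanism that never runs a deficit. In expectation over its own coins it is truthful, leaves no packet worse off than FIFO, and serves every packet within two rounds of its optimal round. However long the queue, the *total* cost exceeds the optimum by at most $4\Delta$, where $\Delta$ is the range of the costs. The result extends, with larger constants, to packets of different sizes.

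For equal packets that arrive online at an unbounded buffer, we give a deterministic truthful mechanism with no deficit that loses at most $\Delta$ per packet on average. Here no packet is worse off than under FIFO *plus two rounds*. Both loss bounds for equal packets are optimal up to constant factors.

## 1 Introduction

Myerson and Satterthwaite [15] proved that a buyer and a seller with private values cannot in general trade efficiently unless somebody subsidizes them. Gershkov and Schweinzer [8] found the same obstacle in queues: if the customers own their FIFO positions, then no voluntary and budget-balanced mechanism reorders them efficiently. In this work we determine, up to constant factors, how much efficiency has to be given up in the worst case when delay costs are linear.

Our starting point is the PacketEconomy of Efraimidis and Koutsiamanis [7]. In that economy, urgent packets buy queue positions from patient ones. Every trade is voluntary and the router supplies no money. However, prices are computed from value functions that the flows write on their own packets. A seller can overstate its cost of delay, and a buyer can understate it. The question is whether such an economy can still schedule almost optimally once it must give the packets a reason to tell the truth.

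Trade in queues with known costs is studied in [5,17]. With private costs, efficient truthful mechanisms exist if the customers have no right to their initial positions [6,13]. Yang, Debo and Gupta [20] design auctions that respect such rights in a stationary model with a known cost distribution. Closest to our setting, Chun, Mitra and Mutuswami [3] show that efficiency, dominant-strategy truthfulness, individual rationality and budget balance are incompatible. They give fixed-price and median-price exchanges that have the last three properties. To our knowledge, no truthful, voluntary and unsubsidized mechanism was known whose total loss stays bounded as the queue grows.

In double auctions, the standard remedy is McAfee's trade reduction [12], which gives up one trade and uses the excluded bids as prices. It has been randomized [18], extended to traders who may either buy or sell [11], and adapted to dynamic markets [2]. We borrow the idea of using an unserved bid as a price, but a queue raises two further difficulties. It contains one market for every round, so a cancelled trade in each of them adds up to a loss that grows with the queue. Moreover, an online router cannot cancel the trade of a packet that it has already transmitted.

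**Contribution.** Assume linear delay costs, no deadlines, no overflows, and public sizes and arrival times. Let $\Delta$ be the largest cost minus the smallest. Our mechanisms need no prior and no bounds on the costs.

- For a standing queue of $n$ equal packets, we give a mechanism with no deficit that is truthful and individually rational in expectation over its coins. Its expected total loss is at most $4\Delta$, whereas FIFO can lose order $n^2\Delta$ (Theorem 1). The main tool is a truthful double auction that departs from the efficient allocation only on the four bids nearest the margin.
- We extend this to packets of different sizes, that is, to weighted completion time on one machine. With the largest size as the unit and costs measured per unit of size, the loss is at most $26\Delta$ (Theorem 2).
- For equal packets with arbitrary online arrivals, we give a deterministic truthful mechanism that is never in deficit and loses at most $n\Delta$. Individual rationality holds up to two rounds of delay (Theorem 3). We do not know whether these two rounds can be removed.
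- We prove that the losses in Theorems 1 and 3 are optimal up to constant factors (Theorem 4).

**Outline.** Section 2 collects the known facts that we use. Section 3 defines the economy and its payments. Section 4 presents the mechanisms in three scenarios. Section 5 gives the lower bounds and Section 6 concludes.

## 2 Preliminaries

### 2.1 Mechanism Design Terminology

A mechanism receives one bid from each player and chooses an outcome and payments. It is *truthful* if bidding the true cost maximizes the utility of each player, whatever the others bid. For a randomized mechanism, utility means expected utility over the coins of the mechanism. No expectation in this work is over the other players' costs.

Suppose that a player with cost $c$ and bid $b$ has utility $c\,g(b)-\pi(b)$. In a truthful mechanism, the utility $u(c)$ of truthful bidding satisfies the envelope formula [1,14]
$$u(c)-u(c')=\int_{c'}^{c}g(z)\,dz. \tag{1}$$

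### 2.2 Some Scheduling Facts

Consider jobs of sizes $\ell_1,\dots,\ell_n$, all available at time zero. Smith's rule [19] minimizes the weighted sum of completion times by sorting the jobs by decreasing weight per unit of size.

Queyranne [16] proved that a vector $C$ is a convex combination of the completion-time vectors of the $n!$ orders if and only if
$$\sum_{p\in A}\ell_p\Big(C_p-\frac{\ell_p}{2}\Big)\ \ge\ \frac12\Big(\sum_{p\in A}\ell_p\Big)^2\quad\text{for every set }A, \tag{2}$$
with equality for the set of all jobs. Such a combination can be computed in polynomial time [10].

## 3 An Economy with Private Delay Costs

**The Network Model.** A router with an unbounded buffer serves packets $1,\dots,n$, numbered in order of arrival. Packet $p$ has size $\ell_p\in(0,1]$ and takes $\ell_p$ rounds to serve. We speak of *equal packets* if every $\ell_p=1$. A packet may be served in its arrival round. In a *standing queue*, all packets are present from the start.

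**Packet Delay.** Let $f_p$ be the completion time of $p$ under FIFO and $d_p$ its completion time under the mechanism. For equal packets these are the rounds in which $p$ is served. Each round of delay costs the packet $\ell_pc_p$, where $c_p\ge0$ is private. This is the rate-based packet of [7], without a deadline. We put $\Delta=\max_pc_p-\min_pc_p$.

**Bids and Utility.** Each packet submits a bid $b_p\ge0$ when it arrives. Packets are *ranked* by decreasing bid, with ties broken by packet number. If $p$ pays $\pi_p$, which may be negative, then its utility relative to FIFO is
$$u_p=\ell_pc_p\,(f_p-E[d_p])-\pi_p .$$

**Requirements.** A mechanism has *no deficit* if $\sum_p\pi_p\ge0$ for all bids. It is *individually rational up to $\sigma$ rounds* if a truthful packet always has $u_p\ge-\sigma\ell_pc_p$. For $\sigma=0$ we call it *individually rational*. In that case it leaves no packet worse off than FIFO.

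**Levels and Loss.** A *level* is a number $z>0$ different from all bids. A packet is *high* if its bid exceeds $z$, and *low* otherwise. Let $d^*$ be an optimal schedule. Under truthful bidding, the *loss* of the mechanism is
$$\sum_p\ell_pc_p\,(E[d_p]-d^*_p)=\int_0^\infty\sum_{p\text{ high}}\ell_p\,(E[d_p]-d^*_p)\,dz. \tag{3}$$
In our scenarios, $\sum_p\ell_pd_p$ is the same for all schedules that never idle while a packet waits. Hence the integrand vanishes outside an interval of length $\Delta$.

### 3.1 Markets and the Price of Delay

We split the scheduling problem into markets for the good "being served by time $t$". Such layering is standard for position auctions [9].

A *market* has a weight $w\ge0$ and a division of the packets into *sellers* and *buyers*, both independent of the bids. It assigns each packet a *share* $y(p)\in[0,1]$ that depends only on the ranking. We write $y^z(p)$ for the share that $p$ would get if it alone changed its bid to $z$. The market is *monotone* if $y^z(p)$ is nondecreasing in $z$ and a seller ranked first gets share 1.

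We use Myerson's payments [14], normalized at the worst-off type as in [4]:
$$\text{a buyer pays }\ w\ell_p\!\int_0^{b_p}\!\big(y(p)-y^z(p)\big)dz,\qquad
\text{a seller receives }\ w\ell_p\!\int_0^\infty\!\big(1-\max\{y(p),y^z(p)\}\big)dz. \tag{4}$$
The net income of a monotone market is therefore $w\int_0^\infty(\mathrm{In}(z)-\mathrm{Out}(z))\,dz$, where
$$\mathrm{In}(z)=\sum_{\text{high buyers}}\ell_p\big(y(p)-y^z(p)\big),\qquad
\mathrm{Out}(z)=\sum_{\text{sellers}}\ell_p\big(1-\max\{y(p),y^z(p)\}\big).$$
Every term of these sums is nonnegative.

**Lemma 1.** *Suppose that all markets are monotone and that, for all bids and every packet $p$,*
$$f_p+\sigma-E[d_p]=\sum_{\text{markets}}w\,\big(y(p)-\mathbf 1[p\text{ is a seller}]\big). \tag{5}$$
*With the payments (4), the mechanism is truthful and individually rational up to $\sigma$ rounds.*

*Proof.* Fix a packet $p$ and a market, and let $g(z)=y^z(p)-\mathbf 1[p\text{ is a seller}]$. Put $R(b)=\int_0^bg$ for a buyer and $R(b)=-\int_b^\infty g$ for a seller. In both cases $R$ is finite and nonnegative, and the net payment at bid $b$ is $w\ell_p(b\,g(b)-R(b))$.

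By (5), $u_p+\sigma\ell_pc_p$ is the sum over the markets of $w\ell_p\big((c_p-b)g(b)+R(b)\big)$. Since $g$ is nondecreasing, $(c_p-b)g(b)+R(b)\le R(c_p)$. Equality holds at $b=c_p$, and $R(c_p)\ge0$. ∎

## 4 Truthful Equilibria with Monetary Trades

### 4.1 Scenario 1: A Standing Queue

Consider a standing queue of equal packets, so that $f_p=p$. For each $t=1,\dots,n-1$ there is a market of weight 1 whose sellers are the packets $1,\dots,t$. The efficient allocation would give share 1 to the ranks $1,\dots,t$.

**The band rule.** Add a dummy seller of rank $0$, which is high at every level, and a dummy buyer of rank $n+1$, which is always low. The *band* consists of the four ranks $t-1,t,t+1,t+2$. Packets above the band get share 1 and packets below it get 0. Two units are divided within the band, according to the number $s$ of sellers in it.

- If $s\le2$, the sellers get 1. The remaining $2-s$ units are split equally among the buyers in the first three places. A buyer in the last place gets 0.
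- If $s\ge2$, the buyers get 0. The shortfall of $s-2$ units is split equally among the sellers in the last three places. A seller in the first place gets 1.

The two rules agree for $s=2$. The dummy seller always gets 1 and the dummy buyer 0, so the real shares sum to $t$. Consequently,
$$K:=\sum_{\text{buyers}}\ell_p\,y(p)=\sum_{\text{sellers}}\ell_p\,(1-y(p))\ \ge\ \mathrm{Out}(z). \tag{6}$$
We will use the following bounds on the shares within the band.

| sellers in the band | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| a buyer gets at most | 2/3 | 1/2 | 0 | 0 | – |
| a seller gets at least | – | 1 | 1 | 1/2 | 1/3 |

**Lemma 2.** *The band rule is monotone.*

*Proof.* While $p$ moves up through the band, the other three members and their order stay the same. A buyer gets 0 in the last place. It gets the same share in each of the first three places, because the last member is then fixed. Likewise, a seller gets the same share in each of the last three places, and 1 in the first.

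A seller of rank 1 is first in the band or above it, unless $t=1$. For $t=1$ we have $s\le2$. In either case it gets 1. ∎

**Lemma 3.** *Under the band rule, $\mathrm{In}(z)\ge\mathrm{Out}(z)$ at every level $z$.*

*Proof.* Let $h$ be the number of high members of the band.

If $h=0$, every high seller is above the band. Every low seller that bids $z$ becomes first in the band or rises above it. Thus $\mathrm{Out}=0$.

If $h=4$, every low buyer has share 0. Every high buyer that bids $z$ becomes last in the band or falls below it. Thus $\mathrm{In}=K$, which suffices by (6).

Now let $1\le h\le3$. Packets above the band are high and packets below it are low. A buyer from above that bids $z$ joins the band and pushes out its first member. The new band has at least $s-1$ sellers. A seller from below that bids $z$ joins the band and pushes out its last member. The new band has at most $s+1$ sellers. There are three cases.

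- $s\le1$. Sellers in or above the band have $y=1$, and sellers below it have $y^z=1$. Thus $\mathrm{Out}=0$.
- $s\ge3$. The only buyers with positive shares are above the band, and they have $y^z=0$. Thus $\mathrm{In}=K$.
- $s=2$. Exactly $K$ buyers are above the band, and each has $y^z\le1/2$. Exactly $K$ sellers are below it, and each has $y^z\ge1/2$. All other sellers have $y=1$. Thus $\mathrm{In}\ge K/2\ge\mathrm{Out}$. ∎

The allocations of successive markets need not be nested. This does no harm, since only expected completion times matter to the packets.

**Theorem 1.** *For a standing queue of equal packets there is a randomized polynomial-time mechanism that is truthful, is individually rational and has no deficit. Under truthful bidding, $|E[d_p]-d_p^*|\le2$ for every packet, and the loss is at most $4\Delta$.*

*Proof.* Let $y_t$ be the shares in market $t$, and put $C_p=n-\sum_{t=1}^{n-1}y_t(p)$. For a set $A$ of $a$ packets,
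$$\sum_{p\in A}C_p\ \ge\ an-\sum_{t=1}^{n-1}\min\{t,a\}=\frac{a(a+1)}2,$$
with equality for $a=n$. This is (2), so the router can draw an order with $E[d_p]=C_p$ for all $p$.

Then (5) holds with $\sigma=0$, and Lemmas 1–3 give the three economic properties. The payments do not depend on the order drawn, so there is no deficit for any outcome of the coins.

A packet of rank $r$ has $d^*_p=r$. Its share is 0 for $t\le r-3$ and 1 for $t\ge r+2$. Hence $|C_p-r|\le2$.

At a level with $N$ high packets, the integrand of (3) equals
$$\sum_t\Big(\min\{t,N\}-\sum_{p\text{ high}}y_t(p)\Big).$$
A term vanishes unless the band contains both high and low packets. This leaves $t=N-1,N,N+1$, whose terms are at most $1$, $2$ and $1$. The loss is therefore at most $4\Delta$. ∎

**Example 1.** Let $c_1=0$, $c_n=1$ and $1>c_2>\dots>c_{n-1}>0$. Every market has one efficient trade, between packets $1$ and $n$. Cancelling one trade per market would lose the whole gain of $n-1$. For $3\le t\le n-3$ the band contains two sellers followed by two buyers, so the band rule carries out the trade. Packet $n$ pays $(c_{t-1}+c_{t+2})/2$, and packet $1$ receives exactly this amount.

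### 4.2 Scenario 2: Packets of Different Sizes

Consider a standing queue with sizes in $(0,1]$. Put $x_k=\ell_1+\dots+\ell_k$ and $\ell_0=\ell_{n+1}=0$. For $k=0,\dots,n$, market $k$ has sellers $1,\dots,k$ and weight $w_k=(\ell_k+\ell_{k+1})/2$. These are the weights of the trapezoid rule with nodes $x_0,\dots,x_n$.

**The wide band rule.** Lay the packets on a line in rank order, as intervals of lengths $\ell_p$, starting at the point $-x_k$. Fill the line to their left with a dummy seller and to their right with a dummy buyer. The band is $[-5,5]$. Points left of the band are fully served and points right of it are not served. Let $s$ be the seller length in the band.

- If $s\le5$, the seller points of the band are fully served. The remaining amount $5-s$ is spread uniformly over the buyer points of $[-5,3]$.
- If $s\ge5$, the buyer points of the band are not served. The shortfall $s-5$ is spread uniformly over the seller points of $[-3,5]$, and the other seller points of the band are fully served.

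The share of a packet is its served amount divided by its size. The rule is symmetric under reflecting the line, exchanging buyers with sellers, and replacing $y$ by $1-y$.

Let $B$ be the buyer length in $[-5,3]$, and let $D\in[3,5]$ be $5$ minus the buyer length in $[3,5]$. Then $B=D+5-s$. Hence, for every $s$, a buyer point of $[-5,3]$ has unserved fraction
$$\min\{1,D/B\}. \tag{7}$$
By this formula and its mirror image, all shares lie in $[0,1]$.

If the dummy seller meets the band, then $s\le(5-x_k)+x_k=5$, so it is fully served. Symmetrically, the dummy buyer is never served. Thus $\sum_p\ell_p\,y(p)=x_k$, and (6) holds again.

**Lemma 4.** *The wide band rule is monotone.*

*Proof.* By symmetry it suffices to move a buyer, of size $\ell$. Slide its interval $[v,v+\ell]$ continuously to the left, allowing it to split other packets. Let $\mu$ be its length in $[-5,3]$, and let $O=B-\mu$. For $v\ge3$ it gets nothing, and for $v\le-5-\ell$ it is fully served.

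For $-5\le v\le3$ it lies inside the band, so $s$ is constant. Its served amount is $(5-s)^+\mu/(\mu+O)$. This cannot decrease, because $\mu$ does not decrease and $O$ does not increase.

For $-5-\ell\le v\le-5$ the quantity $D$ is constant. By (7), the unserved amount is $\min\{\mu,D\mu/(\mu+O)\}$. This cannot increase, because $\mu$ decreases and $O$ does not decrease.

Finally, consider a seller ranked first. If $x_k>5$, it lies left of $-3$. Otherwise it lies in the band and $s\le5$. In both cases it gets share 1. ∎

**Lemma 5.** *Under the wide band rule, $\mathrm{In}(z)\ge\mathrm{Out}(z)$ at every level $z$.*

*Proof.* Let $\zeta$ be the point that separates the high packets from the low ones. A high packet of size $\ell$ that bids $z$ moves to $[\zeta-\ell,\zeta]$, and a low one moves to $[\zeta,\zeta+\ell]$.

If $\zeta\ge4$, every buyer with a positive share is high and has $y^z=0$, so $\mathrm{In}=K$. If $\zeta\le-4$, every high seller has $y=1$ and every low seller has $y^z=1$, so $\mathrm{Out}=0$.

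Let $|\zeta|<4$. The expression
$$\mathrm{In}-\mathrm{Out}=K-\sum_{\text{buyers}}\ell_p\min\{y,y^z\}-\sum_{\text{sellers}}\ell_p\min\{1-y,1-y^z\}$$
has the symmetry of the rule, so we may assume that $P:=5-s\ge0$. Let $A$ be the buyer length left of the band, and let $e_j$ be the length of seller $j$ right of the band. Then $K=A+P=\sum_je_j$.

High sellers are fully served. A low seller $j$ that bids $z$ lies inside the band and raises $s$ by at most $e_j$. Any resulting shortfall is spread over a length of at least 3. Hence
$$\mathrm{Out}\le\frac13\sum_j(e_j-P)^+\le\frac{K-P}3=\frac A3 .$$
If $P\ge1$, the sum is zero and we are done. So let $P<1$, which gives $3\le D\le B\le D+1$.

Consider a buyer of size $\ell$ with length $a>0$ left of the band. It is high, and its unserved amount is $(\ell-a)D/B$. Slide it right until it starts at $-5$. This leaves $D$ unchanged and raises $B$ by at most $a$, so its unserved amount is now at least $\ell D/(B+a)$. Bidding $z$ moves it still further right, which cannot help it, by the proof of Lemma 4. Its contribution to $\mathrm{In}$ is therefore at least
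$$\frac{\ell D}{B+a}-\frac{(\ell-a)D}{B}=a\cdot\frac DB\Big(1-\frac{\ell}{B+a}\Big)\ge a\cdot\frac34\cdot\frac23=\frac a2 .$$
Summing over these buyers gives $\mathrm{In}\ge A/2\ge\mathrm{Out}$. ∎

**Theorem 2.** *For a standing queue with public sizes in $(0,1]$ there is a randomized polynomial-time mechanism that is truthful, is individually rational and has no deficit. Under truthful bidding, $|E[d_p]-d^*_p|\le6$ for every packet, where $d^*$ is Smith's schedule, and the loss is at most $26\Delta$.*

*Proof.* Put $C_p=\ell_p/2+\sum_kw_k(1-y_k(p))$. For a set $A$ of total size $\lambda$,
$$\sum_{p\in A}\ell_p\Big(C_p-\frac{\ell_p}2\Big)\ge\sum_kw_k(\lambda-x_k)^+\ge\int_0^{x_n}(\lambda-x)^+dx=\frac{\lambda^2}2,$$
because the trapezoid rule overestimates the integral of a convex function. Equality holds for the set of all packets. By (2), the router can draw an order with $E[d_p]=C_p$.

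Since $f_p=\ell_p/2+\sum_{k<p}w_k$, condition (5) holds with $\sigma=0$. Lemmas 1, 4 and 5 give the economic properties.

Packet $p$ has share 0 if $x_k\le d^*_p-\ell_p-5$, and share 1 if $x_k\ge d^*_p+5$. For every $\xi\in[0,x_n]$, the total weight of the markets with $x_k\le\xi$ is within $1/2$ of $\xi$. Together these facts give $|C_p-d^*_p|\le6$.

Finally, let the high packets have total size $\lambda$. Market $k$ is inefficient only within its band. Hence the unserved amount of the high packets is at most $G(x_k)$, where
$$G(x)=(\lambda-x)^++(5-|\lambda-x|)^+.$$
This piecewise linear function has two convex corners, at each of which the slope rises by 1. The nodes are at most 1 apart, so each such corner adds at most $1/8$ to the error of the trapezoid rule. The integrand of (3) is thus at most
$$\sum_kw_kG(x_k)-\frac{\lambda^2}2\le25+\frac14 .\qquad∎$$

### 4.3 Scenario 3: Online Arrivals

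Equal packets now arrive in arbitrary rounds, and the router knows nothing about future packets. A packet is *due* in round $t$ if $f_p\le t$, and *early* otherwise. At most one waiting packet holds a *ticket*.

**The ticket rule.** In each round, after the arrivals, list the waiting packets in rank order, except that a ticket holder is put first. If the list is not empty, proceed as follows.

1. If the first packet is due, serve it. If there is a second packet and it is also due, give it the ticket.
2. If the first packet is early, serve the second packet if that one is due. Otherwise serve the first.

A ticket holder is due, so it is served in the next round. The router is busy in the same rounds as FIFO. Hence
$$|\{p:d_p\le t\}|=|\{p:f_p\le t\}|\quad\text{for all }t. \tag{8}$$
In a busy round, one more packet is due than has been served before that round. So some due packet is waiting, and the second packet in step 2 exists.

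Market $t$ has weight 1. Its sellers are the packets with $f_p+2\le t$, and its shares are $y_t(p)=\mathbf 1[d_p\le t]$. Then (5) holds with $\sigma=2$. The payments of market $t$ depend only on the bids received by round $t$, and they are settled in that round. A packet that has left may therefore still be charged, until round $f_p+1$.

**Lemma 6.** *Under the ticket rule, all markets are monotone.*

*Proof.* A packet ranked first is always among the first two of the list, so it is served by round $f_p+1$. Thus a seller ranked first gets share 1.

It remains to compare two rankings that differ by an exchange of neighbors $p$ and $q$. Let run I have $p$ above $q$, and run II have $q$ above $p$. We show that run I serves $p$ no later than run II.

Suppose that the runs have the same waiting packets and the same ticket holder. They make the same move, unless $p$ and $q$ both wait without a ticket in one of the following positions.

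- *Places one and two.* Run I serves $p$ unless $p$ is early and $q$ is due. In that case both runs serve $q$ and issue no ticket.
- *Places two and three.* If $p$ is due, run I serves it in this round or the next, and run II does not serve it in this round. If both are early, the moves agree. If $p$ is early and $q$ is due, run I serves the first packet and issues no ticket. Run II either serves $q$, or serves the first packet and gives $q$ the ticket.

Only the last case needs further attention. It leads to the following situation.

> $(*)$ In both runs $p$ waits without a ticket. In run I, $q$ is due and waits without a ticket. In run II, $q$ has left or holds the ticket. The waiting packets ranked below both $p$ and $q$ are the same in the two runs, and none holds a ticket. If $k$ packets are listed before $p$ in run I, then $k+1$ are listed before it in run II.

Arrivals preserve $(*)$. Consider the next move.

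- Let $k\ge2$, or let $k=1$ and $p$ be early. Each run serves a packet listed before $p$, and any ticket goes to such a packet. So $(*)$ persists.
- Let $k=1$ and $p$ be due. Run I serves $p$ in this round or the next, and run II does not serve it in this round.
- Let $k=0$. If $p$ is due, run I serves it. Otherwise run I serves $q$ and run II serves the packet before $p$. No ticket is issued, and the runs are in the same state again. ∎

Fix a level $z$. Call a waiting packet *leading* if it is high or holds the ticket. The leading packets form a prefix of the list. A round is *thin* if its list contains at most one leading packet, and round 0 counts as thin. Two facts follow directly from the rule.

**(a)** In a round that is not thin, a leading packet is served and no low packet receives a ticket. The served packet is high, unless a low packet received the ticket in the previous round.

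**(b)** After a thin round, no high packet that is due is waiting. If the round issues a ticket, then no high packet at all is waiting after it.

The next two lemmas describe what a packet would obtain by bidding $z$. Thin rounds always refer to the actual run.

**Lemma 7.** *Suppose that none of the rounds $r+1,\dots,t$ is thin, and that a high packet $i$ with $f_i>t$ is served in one of them. If $i$ bids $z$ instead, it is not served by round $t$.*

*Proof.* In the modified run we still call $i$ high, and it is ranked last among the high packets. We show by induction, up to round $t$, that $i$ is not served in the modified run and that the two runs have

- the same waiting low packets,
- the same low ticket holder, if any, and
- the same number of waiting high packets.

Before $i$ arrives, the runs are identical. Afterwards, consider first a round that is not thin. By (a), both runs serve the same low ticket holder or both serve a high packet, and no low packet gets a ticket. In the modified run $i$ is not first in the list. Since it is early, it is not served.

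In a thin round, $i$ is waiting in both runs, so it is the only leading packet in both. It is early and thus holds no ticket. The lists and the moves are therefore identical, and the actual run does not serve $i$ in this round. ∎

**Lemma 8.** *Let round $r$ be thin, and let $j$ be a low packet with $f_j\le r$. If $j$ bids $z$ instead, it is served by round $r+1$.*

*Proof.* In the modified run we still call $j$ low, and it is ranked first among the low packets. Assume that it is neither served nor given a ticket before round $r$, since otherwise we are done. Let $M_t$ and $M'_t$ count the leading packets in the lists of round $t$ in the actual and the modified run. They are equal in the round in which $j$ arrives.

From then on, $j$ directly follows the leading packets in the modified list. Consider such a round $t<r$.

- If $M'_t\ge2$, fact (a) applies.
- If $M'_t=1$, then $j$ is second. By our assumption the first packet is served and no ticket is issued.
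- If $M'_t=0$, then $j$ is first and must be early, so no ticket is issued.

Let $h_{t+1}$ be the number of high arrivals in round $t+1$. In all three cases $M'_{t+1}=(M'_t-1)^++h_{t+1}$. The actual run satisfies $M_{t+1}\ge(M_t-1)^++h_{t+1}$.

It follows that $M'_r\le M_r\le1$. In round $r$, packet $j$ is due and among the first two, so it is served or receives the ticket. ∎

We can now show that the income of each round covers the compensations of the next.

**Lemma 9.** *At every level, $\mathrm{In}_t(z)\ge\mathrm{Out}_{t+1}(z)$ for all $t\ge1$, where the index names the market.*

*Proof.* Let $r\le t$ be the last thin round. A packet counted in $\mathrm{Out}_{t+1}$ has $f_p\le t-1$. It is unserved after round $t+1$, both with its own bid and with bid $z$. By (b) if it is high, and by Lemma 8 if it is low, it has $f_p>r$. Thus $\mathrm{Out}_{t+1}\le|U|$, where
$$U=\{p:\ r<f_p\le t-1,\ d_p>t\}.$$
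If $r=t$ this set is empty, so let $r<t$. Put
$$Y=\{p:r<d_p\le t\},\qquad F=\{p:r<f_p\le t\}.$$
By (8), $|Y\setminus F|=|F\setminus Y|$. Clearly $U\subseteq F\setminus Y$.

By (a), all packets of $Y$ are high, except possibly one low packet $j$ that received the ticket in round $r$. By (b), the high packets of $Y$ have $f_p>r$. Those outside $F$ therefore have $f_p>t$, and by Lemma 7 each of them contributes 1 to $\mathrm{In}_t$. If $j$ does not exist, this gives $\mathrm{In}_t\ge|F\setminus Y|\ge|U|$.

If $j$ exists, we have $\mathrm{In}_t\ge|F\setminus Y|-1$, and we need a packet of $F\setminus Y$ outside $U$. Round $t$ is busy, so some packet $p$ has $f_p=t$. If $p\notin Y$, it is the packet we need.

Otherwise $p$ is high, because $f_j\le r$. By (b), it arrived after round $r$. After round $r$ the due packet $j$ is still waiting, so by (8) some packet $i$ has $d_i\le r<f_i$. This packet arrived before $p$, so $f_i<t$. Thus $i\in F\setminus Y$ and $i\notin U$. ∎

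**Theorem 3.** *For equal packets with arbitrary, public arrival rounds, the ticket rule with the payments (4) is a deterministic online mechanism with the following properties.*

1. *It is truthful and individually rational up to two rounds.*
2. *The balance of the router is nonnegative after every round.*
3. *Under truthful bidding, after every round and for every level $z$, the number of waiting packets with cost above $z$ exceeds the minimum over all schedules by at most one. The loss is at most $n\Delta$.*

*Proof.* Property 1 follows from Lemmas 1 and 6. Property 2 follows from Lemma 9, since market 1 has no sellers.

For property 3, fix $z$ and let $h_t$ be the number of high arrivals in round $t$. The schedule that always serves the highest cost leaves $N^*_t=(N^*_{t-1}+h_t-1)^+$ high packets waiting after round $t$. No schedule leaves fewer. Since this holds at all levels, that schedule is optimal.

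Let $L_t$ be the number of leading packets after round $t$ of the ticket rule. If round $t$ is thin, then $L_t\le1$ by (b). Otherwise $L_t=L_{t-1}+h_t-1$ by (a). By induction, $L_t\le N^*_t+1$.

The integrand of (3) is the sum over the rounds of the excess number of waiting high packets. There are $n$ busy rounds, so it is at most $n$. ∎

**Remark.** As in [7], all the money can be kept among the flows. Ignore the bid of packet 1, rank it first, charge it nothing, and give it the final balance. It is served in its FIFO round. The proof of Lemma 9 uses only payments of early packets, so the balance stays nonnegative. The first busy round issues no ticket, so $L_t\le N^*_t+1$ still holds.

## 5 The Effect of Private Information

We now show that the losses in Theorems 1 and 3 have the right order. Note that the second bound also holds for mechanisms that see all packets in advance.

**Theorem 4.** *Consider equal packets and a truthful, possibly randomized, mechanism with no deficit.*

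1. *If it is individually rational, then for every $n\ge2$ it loses more than $1/6$ on some standing queue of $n$ packets with costs in $[0,1]$.*
2. *If $n$ is even and the mechanism is individually rational up to $\sigma\le n/16$ rounds, then it loses more than $n/80$ on some arrival sequence of $n$ packets with costs in $[0,1]$.*

*Proof.* Write $\delta=\delta(\varepsilon)=\varepsilon(1+\ln(1/\varepsilon))$. Then
$$\int_0^1\min\{1,\varepsilon/z\}\,dz=\delta,\qquad\int_\varepsilon^1(1-\varepsilon/z)\,dz=1-\delta .$$
Without a deficit, the utilities sum to at most the saving of the optimal schedule over FIFO.

*Part 1.* Suppose that the loss never exceeds $\varepsilon=1/6$. Let packet $n-1$ have cost 0 and all other packets cost 1. The optimal saving is 1.

Change the cost of packet $n-1$ to $z\in(0,1)$. The loss is then $(1-z)(n-E[d_{n-1}])$, so $E[d_{n-1}]-f_{n-1}\ge1-\varepsilon/(1-z)$. Apply (1) on $[0,1-\varepsilon]$, together with individual rationality at $1-\varepsilon$. This gives $u_{n-1}\ge1-\delta$ in the original instance.

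Change instead the cost of packet $n$ to $z$. An order that leaves it last loses at least $z$, so $f_n-E[d_n]\ge1-\varepsilon/z$. Applying (1) on $[\varepsilon,1]$ gives $u_n\ge1-\delta$.

The other utilities are nonnegative, so $2(1-\delta)\le1$. This contradicts $\delta(1/6)<0.47$.

*Part 2.* Let $n=2q$, and suppose that the loss never exceeds $\varepsilon q$, where $\varepsilon=1/40$. Packets $1,\dots,q$ arrive in round 1 with cost 0. For $i=1,\dots,q$, packet $q+i$ arrives in round $i$ with cost 1. Then $f_p=p$, and the optimal saving is $q^2$.

Change the cost of a packet $j\le q$ to $z\in(0,1)$. It is optimal to serve it in round $q+1$. If it is served earlier, then a packet of cost 1 waits after each of the rounds $d_j,\dots,q$. The loss is thus at least $(1-z)(q+1-E[d_j])$. Since also $d_j\ge1$,
$$E[d_j]\ge q+1-q\min\{1,\varepsilon/(1-z)\}.$$
By (1) on $[0,1]$, the original instance has $u_j\ge q+1-j-q\delta-\sigma$.

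Change instead the cost of packet $q+i$ to $z$. The loss is at least $z(E[d_{q+i}]-i)$, so $f_{q+i}-E[d_{q+i}]\ge q(1-\varepsilon/z)$. By (1) on $[\varepsilon,1]$, we get $u_{q+i}\ge q(1-\delta)-\sigma$.

Summing over all packets,
$$\frac{q(q+1)}2+q^2-2q^2\delta-2q\sigma\le q^2 .$$
Since $\sigma\le q/8$, this forces $\delta>1/8$. But $\delta(1/40)<0.12$. ∎

## 6 Conclusion

With linear delay costs, private information costs a packet economy very little. For a standing queue of equal packets with costs in $[0,1]$, the best worst-case loss of a truthful, individually rational, possibly randomized mechanism with no deficit lies between $1/6$ and $4$, for every queue length $n\ge2$. With online arrivals, and individual rationality up to two rounds, the best worst-case loss is $\Theta(1)$ per packet.

Several questions remain. We do not know whether the online bound can be reached with exact individual rationality, or the bound of Theorem 1 without randomization. We have also treated every packet as a separate player. Flows that coordinate the bids of many packets, or inject packets to collect compensation, need further rules, and so do deadlines and finite buffers.
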